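# Sudoku Latin Square Sampling of Markov Chains: Exact Variance and Logarithmic Growth in Time for Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the simulation of $N$ copies of a Markov chain on an interval of integers, where the copies are sorted at each step and moved with a Sudoku Latin square sample. El Haddad, El Maalouf, Lécot and L'Ecuyer bounded the variance after $n$ steps by $z_nN^{-3/2}$, assuming that the transition distribution functions are piecewise monotonic and of bounded variation in the current state. For random walks, $z_n$ is linear in $n$. We compute the variance of one step exactly and deduce a smaller bound under a weaker hypothesis. We then consider walks with bounded jumps that have a Bernoulli component, with or without reflecting barriers. For a fixed initial state and a cost of bounded variation, we replace the factor $n$ by $\log n$, and by $\log\min(n,N)$ when there is no barrier. Some nearest-neighbour walks attain the factor $\log n$ as $N\to\infty$, while the factor for simple stratified sampling is $\sqrt n$. We also show that bounded variation alone does not ensure a polynomial gain over Monte Carlo for the original scheme. It does when the Sudoku square is a nested scrambled net. For the same starts and costs, the variance is then $o(N^{-3/2})$ at fixed $n$, and $\mathcal O(N^{-2}\log N\log n)$ for the walks above.

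## 1 Introduction

Let $\{X_n,\,n\ge0\}$ be a Markov chain on an interval $\mathcal X$ of $\mathbb Z$, and suppose that we want to estimate $\mathbb E[c(X_n)]$ for a cost function $c$. The average over $N$ independent copies has variance $\mathrm{Var}(c(X_n))/N$. This is slow in $N$, but for a bounded cost it does not deteriorate as $n$ grows.

Array methods [12, 13] sort the copies at each step and move them with evenly distributed points of the unit square. A variance of order $N^{-3/2}$ was proved for stratified points in [3, 13], and for *Sudoku Latin square sampling* (SLSS) by El Haddad, El Maalouf, Lécot and L'Ecuyer [2]. For scrambled nets, Gerber and Chopin [5] proved the rate $o(N^{-1})$ in any dimension. Du, Dick, Pan and Zhu [1] obtained $N^{-3/2}$ for one-dimensional inversion and $N^{-4/3}$ for one-dimensional Metropolis–Hastings chains. Faster rates are often observed; see [7, 14].

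The bounds of [1, 2, 13] follow the error from step to step with a constant $M$, the largest total variation of a transition distribution function with respect to the current state. They are stable in time when $M<1$. Gerber [4] has given a time-uniform almost sure guarantee for a particular filtering problem. Random walks and queues have $M=1$, and the bound of [2] is then linear in $n$. That bound is also larger for SLSS than for *simple stratified sampling* (SSS), although the experiments of [2] favour SLSS.

Our aim is to find the true size of the SLSS variance. For costs of bounded variation and a fixed initial state, the results are as follows.

1. The main result of [2] holds with a smaller constant and under a weaker hypothesis than piecewise monotonicity (Proposition 1).
2. For the walks of Sect. 3.3, which have bounded jumps with a Bernoulli component and may be reflected, the variance is $\mathcal O(N^{-3/2}\log n)$. Without barriers it is also $\mathcal O(N^{-3/2}\log N)$, uniformly in $n$. No ergodicity is assumed. This is our main result (Proposition 5).
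3. For chains with finitely many successors per state, we find the leading term of the variance for SLSS and SSS (Proposition 3). For suitable nearest-neighbour walks, the upper limit of $N^{3/2}\mathrm{Var}$ has exact order $\log n$ for SLSS and $\sqrt n$ for SSS (Proposition 6).
4. With a nested randomization of the Sudoku square, every chain with $M<\infty$ has variance $o(N^{-3/2})$ at fixed $n$, and the walks of item 2 have variance $\mathcal O(N^{-2}\log N\log n)$ (Propositions 4 and 5).

We also show, with a stratified initial sample, that $M<\infty$ is not sufficient for the original scheme (Proposition 2).

Several tools are borrowed. The splitting of the variance over time is as in [1, 13]. Our one-step formula rests on Hoeffding's variance of a permutation sum [8], in the spirit of Owen's formulas for orthogonal arrays [16]. Counting boundary boxes for a scrambled net follows He and Wang [6]. For walks we combine Siegmund's duality [18], the extraction of a Bernoulli part [15], and the preservation of unimodality [9].

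Sect. 2 describes the sampling schemes and Sect. 3 analyzes their variance. Sect. 4 applies the bounds to two examples of [2]. The longer proofs are in Sect. 5, and Sect. 6 concludes.

## 2 Array Simulations of Markov Chains

Let $\mathbf P$ be the transition matrix, $\mu_t$ the law of $X_t$, and $F_t$ its distribution function. Put $I=(0,1]$ and
$$q_h(i)=\mathbb P(X_{t+1}\le h\mid X_t=i),\qquad \Phi(i,u)=\min\{h:u\le q_h(i)\}.$$
Let $s_h$ be the indicator of $\{i\le h\}$.

At step $t$ we have sorted states $i_1\le\dots\le i_N$, with empirical measure $\widehat\mu_t$ and distribution function $\widehat F$. Put $Q(u_1)=i_{\lceil Nu_1\rceil}$, so that $Q(u_1)\le i$ if and only if $u_1\le\widehat F(i)$. We draw $N$ points of $I^2$, independently of the past, and each point $u$ produces a new state $\Phi(Q(u_1),u_2)$. Thus, for a bounded sequence $v$, $\widehat\mu_{t+1}v$ is the average over the points of
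$$f(u)=v\big(\Phi(Q(u_1),u_2)\big),\qquad\text{and}\qquad\int_{I^2}f=\widehat\mu_t\mathbf Pv. \tag{1}$$

We assume that $\mathbb E\widehat\mu_0=\mu_0$ and put $V_0=\sup_h\mathrm{Var}(\widehat\mu_0s_h)$. A fixed initial state gives $V_0=0$. Stratified inversion of $F_0$, with one uniform variable in each interval $((k-1)/N,k/N]$, gives $V_0\le1/(4N^2)$.

Throughout, $N=p^2$ with $p\ge2$. We write
$$u_1=\frac{a-1+x}{p},\qquad u_2=\frac{b-1+y}{p},\qquad a'=\lceil px\rceil,\qquad b'=\lceil py\rceil,$$
where $a,b\in\{1,\dots,p\}$ and $x,y\in I$. The pair $(a,b)$ specifies a *cell*, of side $1/p$. The quadruple $(a,a',b,b')$ specifies a *small square*, of side $1/N$.

### 2.1 Simple Stratified Sampling

One point is drawn uniformly in each cell, independently across cells. This is the SSS scheme of [2, 3].

### 2.2 Sudoku Latin Square Sampling

Let $\sigma$ and $\tau$ be independent uniform permutations of $\{1,\dots,p\}$. Given them, the points are independent, and the point of cell $(a,b)$ is uniform in the small square with $a'=\sigma(b)$ and $b'=\tau(a)$. This is the scheme of [2]. The same sharing of permutations is used in Kensler's correlated multi-jittered sampling [10].

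### 2.3 Nested Sudoku Sampling

Let $N$ be a power of 4 and $L=\log_2N$. The points form a $(0,L,2)$-net in base 2 with Owen's nested uniform scrambling. Each point is uniform on $I^2$, and each dyadic box of area $1/N$ contains exactly one point. The sample is therefore again a Sudoku Latin square. We use the following theorem of Owen [17]: for $f\in L^2(I^2)$, the average of $f$ over these points has variance at most $\frac2N\int(f-\int f)^2$.

## 3 Convergence Analysis

A sequence $v$ on $\mathcal X$ is extended to $\mathbb Z$ by its end values. We put $\nabla v(i)=v(i+1)-v(i)$ and $TV(v)=\|\nabla v\|_1$. If $TV(v)<\infty$, then
$$v=v(+\infty)-\sum_h\nabla v(h)s_h,\qquad v(\Phi(i,u))=v(+\infty)-\sum_h\nabla v(h)1\{u\le q_h(i)\}. \tag{2}$$
The cost always satisfies $TV(c)<\infty$. We put $v_k=\mathbf P^kc$ and $M=\sup_hTV(q_h)$. Since $\mathbf Ps_h=q_h$, (2) gives $TV(v_k)\le M^kTV(c)$.

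Let $\Gamma_t(v)$ be the variance of $\widehat\mu_{t+1}v$ given the array at step $t$. All three schemes estimate the integral in (1) without bias. Hence $\mathbb E\widehat\mu_t=\mu_t$, and $(\widehat\mu_tv_{n-t})_{0\le t\le n}$ is a martingale. Consequently
$$\mathrm{Var}(\widehat\mu_nc)=\mathrm{Var}(\widehat\mu_0v_n)+\sum_{k=0}^{n-1}\mathbb E\,\Gamma_{n-1-k}(v_k). \tag{3}$$
By (2) and Minkowski's inequality, the first term is at most $V_0\,TV(v_n)^2$.

### 3.1 Sudoku Latin Square Sampling

Under Lebesgue measure on $I^2$, the variables $a,a',b,b'$ are independent and uniform. For $f$ as in (1), let $g=\mathbb E[f\mid a,a',b,b']$, and denote its ANOVA components by $g_{ab'}$, $g_{a'b}$, and so on. Norms without a subscript are $L^2$ norms.

**Lemma 1.** *For SLSS,*
$$\Gamma_t(v)=\frac{\|g_{ab'}\|^2+\|g_{a'b}\|^2}{p-1}+\frac{\|g_{aa'bb'}\|^2}{(p-1)^2}+\frac{\|f-g\|^2}{p^2}.$$

To bound these terms, we introduce
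$$T_v(i)=\sum_{h:\,0<q_h(i)<1}|\nabla v(h)|,\qquad \Lambda(v)^2=\inf_z\int_ITV\big(v(\Phi(\cdot,u))-z\big)^2\,du,$$
where $z$ ranges over the bounded sequences. We may subtract $z$ because the sample uses each copy exactly once. This freedom is the source of the gain for random walks.

**Lemma 2.** *For SLSS and $TV(v)<\infty$,*
$$\Gamma_t(v)\le\frac{2\,\widehat\mu_t(T_v^2)+\Lambda(v)^2}{4N(\sqrt N-1)}.$$

Let $\nu_h(u)$ be the total variation of $i\mapsto1\{u\le q_h(i)\}$, that is, the number of times $q_h$ crosses the level $u$. Put
$$R=\sup_h\int_I\nu_h(u)^2\,du.$$
Since $\int\nu_h=TV(q_h)$, we have $M\le\sqrt R$.

**Proposition 1.** *If $R<\infty$, then SLSS satisfies*
$$\mathrm{Var}(\widehat\mu_nc)\le V_0\,TV(v_n)^2+\frac{2+R}{4N(\sqrt N-1)}\sum_{k=0}^{n-1}TV(v_k)^2.$$

*Proof.* We have $T_v\le TV(v)$. Taking $z=0$, (2) and Minkowski's inequality give $\Lambda(v)\le\sqrt R\,TV(v)$. Apply Lemma 2 and (3). $\square$

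*Remark 1.* Proposition 3 of [2] assumes that $M<\infty$ and that each $q_h$ has $r$ monotonic pieces. It gives $\mathrm{Var}(\widehat\mu_ns_h)\le z_nN^{-3/2}$, where
$$z_{n+1}=M^2z_n+(13/4+r)(M+2)+2(M+2)^2.$$
Under these assumptions $\nu_h\le2r$, so $R\le2rM$. Proposition 1 then gives the same recursion with constant term $(2+R)p/(4(p-1))\le1+rM$, which is always smaller. For a stochastically monotone chain with $M=1$, this term drops from $123/4$ to $3p/(4(p-1))$. Moreover, $R$ can be finite when $q_h$ has infinitely many turning points.

For SSS, the condition $M<\infty$ is enough for the rate $N^{-3/2}$ [2]. This fails for SLSS.

**Proposition 2.** *For any positive sequence $\delta_N\to0$, there is a chain with $M\le2$ such that SLSS, started by stratified inversion, satisfies $\mathrm{Var}(\widehat\mu_1s_0)\ge\delta_N/N$ for infinitely many $N$.*

We next identify the leading term of the variance. With $\{\theta\}$ the fractional part of $\theta$, put
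$$\chi_\theta(y)=1\{y\le\{\theta\}\}-\{\theta\},\qquad\kappa(\theta)=\|\chi_\theta\|^2=\{\theta\}(1-\{\theta\}).$$
For $0\le t<n$, let $v=v_{n-1-t}$ and $\Delta_i(u)=v(\Phi(i+1,u))-v(\Phi(i,u))$. With $U$ uniform on $I$, define
$$A_t=\int_I\mathrm{Var}\Big(\sum_h\nabla v(h)\,\chi_{pq_h(X_t)}(y)\Big)dy,\qquad B_t=\int_I\mathrm{Var}\Big(\sum_i\Delta_i(U)\,\chi_{pF_t(i)}(x)\Big)dx,$$
$$A'_t=\sum_i\mu_t(i)\sum_h\big(v(h^+)-v(h)\big)^2\kappa(pq_h(i)),$$
$$B'_t=\sum_i\kappa(pF_t(i))\int_I\big(v(\Phi(i^+,u))-v(\Phi(i,u))\big)^2du.$$
In $A'_t$, the index $h$ runs over the support of $\mathbf P(i,\cdot)$ except its last point, and $h^+$ is the next point of that support. In $B'_t$, the indices $i$ and $i^+$ refer in the same way to the support of $\mu_t$.

**Proposition 3.** *Assume that $\mu_0$ and every row of $\mathbf P$ have finite support, and that $V_0=\mathcal O(N^{-2})$. For fixed $n$, SLSS satisfies*
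$$\mathrm{Var}(\widehat\mu_nc)=N^{-3/2}\sum_{t=0}^{n-1}(A_t+B_t)+\mathcal O(N^{-7/4}).$$
*The same formula holds for SSS with $A'_t+B'_t$ in place of $A_t+B_t$.*

*Remark 2.* The coefficients for SSS are second moments of differences of $v$, whereas those for SLSS are variances of such differences. All of them oscillate with $p$. Oscillations with $p$ were reported in the diffusion experiment of [2].

### 3.2 Nested Sudoku Sampling

**Lemma 3.** *Nested Sudoku sampling has the following properties.*

1. *If $Nx$ is an integer, the proportion of points in $(0,x]\times(0,q]$ has variance at most $L/(2N^2)$.*
2. *If $M<\infty$ and $TV(v)<\infty$, then for every nonempty finite interval $S\subset\mathcal X$,*
$$\Gamma_t(v)\le\frac{TV(v)^2}{2N^2}\Big(5|S|L+(M+4)\sqrt{N\widehat\mu_t(\mathcal X\setminus S)}\Big).$$

**Proposition 4.** *Assume that $M<\infty$ and $V_0=\mathcal O(N^{-2})$, and fix $n$. For nested Sudoku sampling:*

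1. *$\mathrm{Var}(\widehat\mu_nc)=o(N^{-3/2})$;*
2. *if $d>0$ and $\mathbb E|X_t|^d<\infty$ for all $t<n$, then $\mathrm{Var}(\widehat\mu_nc)=\mathcal O(N^{-2+1/(d+2)}\log N)$.*

*Proof.* By (3), Lemma 3 and Jensen's inequality,
$$\mathrm{Var}(\widehat\mu_nc)\le CN^{-2}\Big(|S|L+\max_{t<n}\sqrt{N\,\mathbb P(X_t\notin S)}\Big),$$
with $C$ independent of $N$ and $S$. For item 1, multiply by $N^{3/2}$, let $N\to\infty$, and then let $S$ increase to $\mathcal X$. For item 2, take $S=\{i\in\mathcal X:|i|\le N^{1/(d+2)}\}$ and use Markov's inequality. $\square$

### 3.3 Random Walks with Barriers

We call the chain a *walk with barriers*, with parameters $K$ and $\rho$, if it has a representation
$$X_{t+1}=\min\{\beta_t,\max\{\alpha_t,X_t+\xi_t\}\},\qquad\xi_t=\eta_t+\varepsilon_t\zeta_t, \tag{4}$$
with the following properties.

- The vectors $\omega_t=(\alpha_t,\beta_t,\eta_t,\varepsilon_t)$ are i.i.d. with integer components, except that $\alpha_t=-\infty$ and $\beta_t=+\infty$ are allowed. Also $\alpha_t\le\beta_t$.
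- $\varepsilon_t\in\{0,1\}$ and $\mathbb P(\varepsilon_t=1)=\rho>0$. The $\zeta_t$ are independent fair bits, independent of the $\omega_t$.
- $|\xi_t|\le K$ for an integer $K\ge1$. From any state of $\mathcal X$, the move (4) stays in $\mathcal X$ and has length at most $K$.

The walk is *free* if $\mathcal X=\mathbb Z$, $\alpha_t=-\infty$ and $\beta_t=+\infty$. The representation serves only in the analysis; the simulation still uses $\Phi$.

With fixed barriers, any bounded increment that charges two adjacent integers $j$ and $j+1$ is admissible, with $\rho=2\min\{\mathbb P(\xi=j),\mathbb P(\xi=j+1)\}$. This covers Lindley recursions and finite buffers, with any drift. All these chains are stochastically monotone, so $M\le1$.

**Lemma 4.** *For a walk with barriers,*
$$2\|\nabla v_k\|_\infty\le\|\nabla^2v_k\|_1\le\frac{2\,TV(c)}{\sqrt{\rho(k+1)}}.$$
*For a free walk, also $\max_i\mu_t(i)\le(\rho(t+1))^{-1/2}$.*

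Let $H_n=\sum_{k=1}^n1/k\le1+\ln n$.

**Proposition 5.** *For a walk with barriers, the following bounds hold for all $n\ge1$ and all admissible $N$.*

1. *For SLSS,*
$$\mathrm{Var}(\widehat\mu_nc)\le TV(c)^2\Big(V_0+\frac{6K^2H_n}{\rho\,N(\sqrt N-1)}\Big).$$
2. *For nested Sudoku sampling,*
$$\mathrm{Var}(\widehat\mu_nc)\le TV(c)^2\Big(V_0+\frac{200K^4H_n\log_2N}{\rho\,N^2}\Big).$$
3. *If the walk is free, $H_n$ may be replaced by $3+4\ln N$ in both bounds.*

The first bound has the right order in $N$ and in $n$, and SSS does not satisfy it.

**Proposition 6.** *Consider the free walk started at $0$ whose steps $-1,0,1$ have positive probabilities $\lambda_-,\lambda_0,\lambda_+$. Let $\rho=2\min(\lambda_0,\lambda_+)$, $n\ge8$, $n'=\lfloor n/8\rfloor$ and $c=s_{\lfloor n/2\rfloor}$. Put $D_p=N^{3/2}\mathrm{Var}(\widehat\mu_nc)$.*

1. *For SLSS, $\limsup_pD_p\le6H_n/\rho$. If $\lambda_+$ and $\lambda_-$ are algebraically independent over $\mathbb Q$, then*
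$$\limsup_{p\to\infty}D_p\ge\frac{\lambda_0\lambda_+}{256}H_{n'}.$$
2. *For SSS,*
$$\frac{\sqrt{n'}}{64}\le\liminf_{m\to\infty}\frac1m\sum_{p=2}^mD_p\le\limsup_{p\to\infty}D_p\le\frac32\sqrt{n/\rho}.$$

Thus, on average over $p$, the constant for SSS exceeds the constant for SLSS by a factor of order at least $\sqrt n/\log n$.

## 4 Examples

We evaluate the bounds for two models of [2]. No new simulations are reported.

### 4.1 A Geo/Geo/1 Queue

Service is completed with probability $1/2$, and an arrival $Y_t\in\{0,1\}$ occurs with probability $0.6$. The queue length satisfies
$$X_{t+1}=\max\{Y_t,\;X_t+Y_t-1+\zeta_t\}.$$
This is (4) with $\alpha_t=Y_t$, $\beta_t=+\infty$ and $K=\rho=1$. Start from an empty queue, and estimate the probability that the length exceeds a given level. The bound of [2] is $30.75\,n\,N^{-3/2}$. Proposition 5 gives $6H_n/(N(\sqrt N-1))$, whatever the arrival probability.

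### 4.2 Diffusion

The discretized heat equation of [2] is the free walk whose steps $-1,0,1$ have probabilities $1/4,1/2,1/4$, so $K=\rho=1$. The cost is the indicator of an interval, and $n=1600$. Apart from the initial term $4V_0$, the bound of [2] is $196\,800\,N^{-3/2}$, and ours is below $192/(N(\sqrt N-1))$.

If the mesh is refined with the final time and $\Delta t/\Delta x^2$ fixed, the earlier bound grows like $\Delta x^{-2}$. Ours stays below $24(3+4\ln N)/(N(\sqrt N-1))$ for every mesh.

## 5 The Proofs

### 5.1 Proof of Lemma 1

Given $\sigma$ and $\tau$, the points are independent and uniform in their small squares. Each pair $(\sigma(b),\tau(a))$ is uniform, so the expected conditional variance of the average is $\|f-g\|^2/p^2$.

The conditional mean is
$$\frac1{p^2}\sum_{a,b}g(a,\sigma(b),b,\tau(a))=(E_\tau\otimes E_\sigma)g.$$
Here $E_\tau\varphi=p^{-1}\sum_a\varphi(a,\tau(a))$ acts on the variables $(a,b')$, and $E_\sigma$ acts likewise on $(b,a')$.

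The functional $E_\tau$ preserves constants and annihilates centered functions of $a$ alone or of $b'$ alone. If $\varphi$ and $\psi$ are centered in each of the two variables, then $\mathbb E[E_\tau\varphi]=0$, and Hoeffding's formula [8] gives
$$\mathbb E[E_\tau\varphi\,E_\tau\psi]=\frac{\langle\varphi,\psi\rangle}{p-1},$$
where the inner product is taken for the uniform probability.

So the only nonconstant components that contribute are $g_{ab'}$, $g_{a'b}$ and $g_{aa'bb'}$. Since $\sigma$ and $\tau$ are independent, the three contributions are uncorrelated. Their variances are the squared norms divided by $p-1$, $p-1$ and $(p-1)^2$, respectively. $\square$

### 5.2 Proof of Lemma 2

Let $y''=py-b'+1$. Since $Q$ is constant on intervals of length $1/N$, $f$ is a function of the five independent variables $a,a',b,b',y''$. Consider its ANOVA decomposition in these variables, and put
$$f^0=\mathbb E[f\mid u_1,y]-\mathbb E[f\mid u_1],\qquad f^1=f-\mathbb E[f\mid u_1,b]-f^0.$$
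Among the components that involve $b'$ or $y''$, $f^0$ collects those without $b$, and $f^1$ collects those with $b$. In particular, $g_{ab'}$ belongs to $f^0$ and $g_{aa'bb'}$ belongs to $f^1$. The function $f-g$ is the sum of the components that involve $y''$. Lemma 1 therefore gives
$$\Gamma_t(v)\le\frac{\|f^0\|^2}{p-1}+\frac{\|f^1\|^2}{(p-1)^2}+\frac{\|g_{a'b}\|^2}{p-1}. \tag{5}$$

For $\varphi(u_2)=1\{u_2\le q\}$, the same two operations give
$$\varphi^0=\frac1p\chi_{pq}(y),\qquad\varphi^1=\Big(1\{b=\lceil pq\rceil\}-\frac1p\Big)\chi_{pq}(y). \tag{6}$$
Hence
$$\frac{\|\varphi^0\|^2}{p-1}+\frac{\|\varphi^1\|^2}{(p-1)^2}=\frac{2\kappa(pq)}{p^2(p-1)}\le\frac1{2N(p-1)},$$
and this quantity vanishes for $q\in\{0,1\}$. The left side is the square of a seminorm. Apply the triangle inequality to (2) for fixed $u_1$, and integrate over $u_1$. This bounds the first two terms of (5) by $\widehat\mu_t(T_v^2)/(2N(p-1))$.

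The component $g_{a'b}$ does not change when $z(Q(u_1))$ is subtracted from $f$. Fix $u_2$, put $\psi=v(\Phi(\cdot,u_2))-z$, and suppose that $TV(\psi)<\infty$. Then
$$\psi(Q(u_1))=\psi(+\infty)-\sum_i\nabla\psi(i)\,1\{u_1\le\widehat F(i)\}.$$
By (6) with the coordinates exchanged, averaging over $a$ and centering turns this function into
$$-\frac1p\sum_i\nabla\psi(i)\,\chi_{p\widehat F(i)}(x). \tag{7}$$
Its norm in $x$ is at most $TV(\psi)/(2p)$. The component $g_{a'b}$ is an orthogonal projection of (7), viewed as a function of $(x,u_2)$. So $\|g_{a'b}\|^2\le\Lambda(v)^2/(4N)$, and the result follows from (5). $\square$

### 5.3 Proof of Proposition 2

Choose powers of two $p_j$, $j\ge1$, such that $p_j\ge2^{j+2}$, $p_{j+1}\ge p_j^4$ and $\delta_{p_j^2}\le4^{-j-2}$. Cut the *block* $(1-2^{1-j},1-2^{-j}]$ into intervals of length $1/(2p_j)$. Each block contains an even number of them. Number all these intervals $0,1,2,\dots$ from left to right, and let $\mu_0(i)$ be the length of interval $i$.

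From an even state of block $j$, the chain moves to $0$ with probability $1/p_j$ and to $1$ otherwise. From an odd state it moves to $1$. Only $q_0$ is nonconstant, and $TV(q_0)\le\sum_j2\cdot2^{-j}=2$.

Take $p=p_j$. On the first $j$ blocks, $Q(u_1)$ is the number of the interval that contains $u_1$. We count the copies sent to $0$.

- The blocks before $j$ contribute the points of a fixed union of cells. Their number is constant.
- Block $j$ contributes $2^{-j}p\,1\{\sigma(1)\le p/2\}$, whose standard deviation is $2^{-j-1}p$.
- The later blocks contribute a number $Z\le N$ with $\mathbb EZ\le N/p_{j+1}\le1/N$. Hence $\mathbb EZ^2\le1$.

The total has standard deviation at least $2^{-j-1}p-1\ge2^{-j-2}p$. So $\mathrm{Var}(\widehat\mu_1s_0)\ge4^{-j-2}/N\ge\delta_N/N$. $\square$

### 5.4 Proof of Proposition 3

The array at step $t$ lies almost surely in the finite support of $\mu_t$. Thus $f$ is bounded, and it is constant on the rectangles of a grid formed by $\mathcal O(1)$ horizontal and vertical lines. The estimates below are uniform in the array. A hat on $A_t,B_t,A'_t,B'_t$ means that the weights $\mu_t(i)$ and the values $F_t(i)$ are replaced by $\widehat\mu_t(i)$ and $\widehat F(i)$.

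*a. One step of SLSS.* We have $\|f-g\|^2=\mathcal O(1/N)$. The component $g_{aa'bb'}$ is a projection of
$$f-\mathbb E[f\mid a,u_2]-\mathbb E[f\mid u_1,b]+\mathbb E[f\mid a,b].$$
This function vanishes outside the $\mathcal O(1)$ cells that are met by both a horizontal and a vertical line. So the last two terms of Lemma 1 are $\mathcal O(N^{-2})$.

By (2) and (6), $f^0=-\Psi/p$, where $\Psi(u_1,y)=\sum_h\nabla v(h)\chi_{pq_h(Q(u_1))}(y)$. Hence
$$p^2\|g_{ab'}\|^2=\|\mathbb E[\Psi\mid a,b']\|^2-\|\mathbb E[\Psi\mid b']\|^2.$$
The function $\Psi$ is bounded and constant on $\mathcal O(1)$ rectangles. The two conditional expectations therefore agree with $\Psi$ and $\mathbb E[\Psi\mid y]$, respectively, outside sets of measure $\mathcal O(1/p)$. This gives $p^2\|g_{ab'}\|^2=\widehat A_t+\mathcal O(1/p)$.

The same argument, applied to (7) with $z=0$, gives $p^2\|g_{a'b}\|^2=\widehat B_t+\mathcal O(1/p)$. Thus
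$$\Gamma_t(v)=N^{-3/2}(\widehat A_t+\widehat B_t)+\mathcal O(N^{-2}).$$

*b. One step of SSS.* Here $\Gamma_t(v)$ is $N^{-2}$ times the sum of the variances of $f$ in the cells. Only $\mathcal O(p)$ cells contribute, so $\Gamma_t(v)=\mathcal O(N^{-3/2})$.

Let $\mathcal E_t$ be the event that $\widehat\mu_t(i)\ge\mu_t(i)/2$ for all $i$. On $\mathcal E_t$ and for large $p$, all but $\mathcal O(1)$ of the contributing cells are crossed by a single line. If $f$ jumps by $J$ across a line with coordinate $\theta$, such a cell has variance $J^2\kappa(p\theta)$. Summing along the lines gives, on $\mathcal E_t$,
$$\Gamma_t(v)=N^{-3/2}(\widehat A'_t+\widehat B'_t)+\mathcal O(N^{-2}).$$

*c. Removal of the hats.* In both schemes $\Gamma_t=\mathcal O(N^{-3/2})$ for any fixed bounded test sequence. Applying (3) to the costs $s_i$ gives $\mathbb E|\widehat F(i)-F_t(i)|^2=\mathcal O(N^{-3/2})$. In particular, $\mathcal E_t$ fails with probability $\mathcal O(N^{-3/2})$.

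The terms $\widehat A_t$ and $\widehat A'_t$ are polynomials in $\widehat\mu_t$ with bounded coefficients. The terms $\widehat B_t$ and $\widehat B'_t$ are fixed linear combinations of values of the Lipschitz function
$$\langle\chi_\theta,\chi_{\theta'}\rangle=\min(\{\theta\},\{\theta'\})-\{\theta\}\{\theta'\} \tag{8}$$
at arguments of the form $p\widehat F(i)$. Removing the hats thus changes their expectations by $\mathcal O(pN^{-3/4})=\mathcal O(N^{-1/4})$. We conclude with (3). $\square$

### 5.5 Proof of Lemma 3

Partition $I$ into dyadic intervals $J$ of length at least $1/N$, and cut each strip $J\times I$ into $N|J|$ equal boxes of width $|J|$. Each box contains exactly one point. So the function $\bar f$, obtained by averaging $f$ over each box, is integrated exactly.

Let $f$ be an indicator function that is nonconstant on $m$ of the boxes. Owen's theorem, applied to $f-\bar f$, bounds the variance by
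$$\frac2N\|f-\bar f\|^2\le\frac m{2N^2}. \tag{9}$$

1. The interval $(0,x]$ is a union of at most $L$ dyadic intervals, and we complete them to a partition of $I$. Each of them has at most one nonconstant box. So $m\le L$.

2. By (2) and Minkowski's inequality, it is enough to treat $v=s_h$. Then $f$ is the indicator of $\{u_2\le q_h(Q(u_1))\}$, and the strip over $J$ has at most $2+N|J|\,\mathrm{osc}_J(q_h\circ Q)$ nonconstant boxes. These oscillations sum to at most $M$, because $Q$ is nondecreasing.

   The states of $S$ are delimited by at most $|S|+1$ values of $\widehat F$, all multiples of $1/N$. Starting from $I$, bisect every dyadic interval that has one of these values in its interior. Each value causes at most $L$ bisections, so we obtain at most $(|S|+1)L+1$ intervals. On each of them, $Q$ either equals a single state of $S$ or avoids $S$.

   The intervals of the second kind have total length $e=\widehat\mu_t(\mathcal X\setminus S)$. If $e>0$, then $e\ge1/N$. Let $\ell\ge1/N$ be the largest power of two not exceeding $\sqrt{e/N}$. Cut the intervals of the second kind that are longer than $\ell$ into pieces of length $\ell$. This creates at most $e/\ell\le2\sqrt{Ne}$ pieces. Therefore
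   $$m\le2(|S|+1)L+2+4\sqrt{Ne}+M\sqrt{Ne}\le5|S|L+(M+4)\sqrt{Ne}.$$
   The same bound holds when $e=0$, and (9) gives the result. $\square$

### 5.6 Proof of Lemma 4

Let $\mathbf P_\omega$ be the transition matrix of (4) for a given $\omega$. Then $\mathbf P^k=\mathbb E[\mathbf P_{\omega_1}\cdots\mathbf P_{\omega_k}]$.

Under the same move (4), the states $i$ and $i+1$ are sent to $i+\xi$ and $i+\xi+1$ if $\alpha\le i+\xi<\beta$. Otherwise they merge. Hence $\nabla(\mathbf P_\omega v)=\mathcal L_\omega\nabla v$, where
$$\mathcal L_\omega w(i)=1\{i,i+1\in\mathcal X\}\cdot\frac12\sum_{\zeta=0}^1\big(1_{[\alpha,\beta)}w\big)(i+\eta+\varepsilon\zeta).$$

The operator $\mathcal L_\omega$ is composed of restrictions to intervals, a translation and, if $\varepsilon=1$, the averaging of adjacent terms. Each of these preserves nonnegative unimodal sequences. To check this for the averaging, let $i_0$ be a mode of $w$. The differences of the averaged sequence are $(w(i+2)-w(i))/2$. They are nonnegative for $i\le i_0-2$ and nonpositive for $i\ge i_0$, so they change sign at most once.

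Thus $w=\mathcal L_{\omega_1}\cdots\mathcal L_{\omega_k}1_{\{h\}}$ is unimodal and has finite support, which gives $\|\nabla w\|_1=2\max w$. Dropping the restrictions bounds $w$ by a translate of the binomial distribution with parameters $m=\varepsilon_1+\dots+\varepsilon_k$ and $1/2$. The largest binomial probability is at most $(m+1)^{-1/2}$. Since $m$ is binomial with parameters $k$ and $\rho$,
$$\mathbb E(m+1)^{-1/2}\le\Big(\mathbb E\frac1{m+1}\Big)^{1/2}\le(\rho(k+1))^{-1/2}.$$

Writing $\nabla c=\sum_h\nabla c(h)1_{\{h\}}$ gives the bound on $\|\nabla^2v_k\|_1$. The bound on $\|\nabla v_k\|_\infty$ holds because $\nabla v_k$ tends to zero at both ends of $\mathbb Z$. Finally, for a free walk, $X_t$ is a translated binomial variable given $X_0$ and the $\omega$'s, so the same estimate bounds $\mu_t(i)$. $\square$

### 5.7 Proof of Proposition 5

Let $v=v_k$, $w=\nabla v$ and $\gamma_j(i)=q_{i+j}(i)$. Since jumps have length at most $K$,
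$$v(\Phi(i,u))=z(i)-\sum_{j=-K}^{K-1}w(i+j)\,1\{u\le\gamma_j(i)\},\qquad z(i)=v(i+K). \tag{10}$$
The sequence $w$ tends to zero at both ends of $\mathbb Z$. So for any interval $J$,
$$\big\|\nabla\big(w(\cdot+j)1_J\big)\big\|_1\le\|\nabla^2v\|_1. \tag{11}$$
The initial term of (3) is at most $V_0\,TV(c)^2$, because $M\le1$.

1. In (4), the displacement is a nonincreasing function of the current state. So $\gamma_j$ is nondecreasing, and $\{i:u\le\gamma_j(i)\}$ is an interval. By (10) and (11), $\Lambda(v)\le2K\|\nabla^2v\|_1$. Also $T_v\le2K\|w\|_\infty\le K\|\nabla^2v\|_1$. Lemmas 2 and 4 give
   $$\Gamma_t(v_k)\le\frac{6K^2\|\nabla^2v_k\|_1^2}{4N(p-1)}\le\frac{6K^2\,TV(c)^2}{\rho(k+1)N(p-1)}.$$
   Summing over $k$ in (3) proves the first bound.

2. The bound on the moves implies $\alpha\le i+K$ and $\beta\ge i-K$ for every $i\in\mathcal X$. Hence the barriers do not act on states at distance at least $2K$ from the ends of $\mathcal X$. So $\mathcal X$ splits into at most $4K+1\le5K$ intervals on which every $\gamma_j$ is constant.

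   The term $z(Q(u_1))$ in (10) is integrated exactly. Fix $j$ and one of these intervals. By (2) and (11), the corresponding part of $f$ is a combination of indicators of boxes $(0,\widehat F(h)]\times(0,\gamma]$, and the absolute values of the coefficients sum to at most $\|\nabla^2v\|_1$. Lemma 3 and Minkowski's inequality give
   $$\Gamma_t(v_k)\le\big(2K\cdot5K\,\|\nabla^2v_k\|_1\big)^2\frac L{2N^2}\le\frac{200K^4L\,TV(c)^2}{\rho(k+1)N^2}.$$
   Summing over $k$ proves the second bound.

3. In both schemes $v(Q(u_1))$ is integrated exactly, and a randomly chosen point is uniform on $I^2$. So Jensen's inequality gives $\Gamma_t(v)\le\|f-v\circ Q\|^2$. Moreover,
   $$\big(v(\Phi(i,u))-v(i)\big)^2\le2K\|w\|_\infty\sum_{j=-K}^{K-1}|w(i+j)|.$$
   Using $\|w\|_1\le TV(c)$ and both parts of Lemma 4, we obtain
   $$\mathbb E\,\Gamma_{n-1-k}(v_k)\le\frac{4K^2\,TV(c)^2}{\rho\sqrt{(k+1)(n-k)}}.$$

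   Let $k_0=\lfloor n/N^4\rfloor$. For $k<k_0$ we have $n-k\ge n/2$, so these terms sum to at most $12K^2TV(c)^2/(\rho N^2)$. This is at most twice the coefficient of $H_n$ in either bound. For $k\ge k_0$, use the estimates of items 1 and 2, together with
   $$\sum_{k=k_0}^{n-1}\frac1{k+1}\le1+\ln\frac n{k_0+1}\le1+4\ln N.\qquad\square$$

### 5.8 Proof of Proposition 6

Put $h=\lfloor n/2\rfloor$, $t=n-1-k$ and $w_k=\nabla v_k$. Let $\xi(u)=\Phi(0,u)$. Then
$$w_k(i)=-\mathbb P(X_k=h-i),\qquad\Delta_i(u)=w_k(i+\xi(u)).$$
So $\Delta_i$ vanishes unless $|i-h|\le k+1$. When $k<n'$, all such $i$ lie in $[0,t-1]$.

By Chebyshev's inequality, some set of at most $4\sqrt k+1$ integers carries at least $3/4$ of the law of $X_k$. The Cauchy–Schwarz inequality then gives
$$\|w_k\|_\infty\ge\|w_k\|_2^2\ge\frac{9/16}{4\sqrt k+1}\ge\frac1{8\sqrt{k+1}}. \tag{12}$$

1. The upper bound follows from Proposition 5. For the lower bound, we first show that $1$ and the numbers $F_t(i)$, for $t\ge1$ and $0\le i<t$, are linearly independent over $\mathbb Q$. We have
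   $$\sum_i\big(\mathbb P(X_t>i)-1\{i<0\}\big)z^i=\frac{\big(1+(z-1)(\lambda_+-\lambda_-/z)\big)^t-1}{z-1}.$$
   Thus $1-F_t(i)$ is a polynomial in $(\lambda_+,\lambda_-)$ with integer coefficients and degree at most $t$. Its part of degree $t$ is the coefficient of $z^i$ in $(z-1)^{t-1}(\lambda_+-\lambda_-/z)^t$.

   Order the monomials by total degree, and then by degree in $\lambda_-$. For $0\le i<t$, the leading monomial of $1-F_t(i)$ is $\lambda_+^{i+1}\lambda_-^{t-1-i}$. These monomials are nonconstant and pairwise distinct, so the claim follows from algebraic independence. By the Kronecker–Weyl theorem [11], any finite family of the numbers $pF_t(i)$ is therefore jointly equidistributed modulo 1 as $p\to\infty$.

   For each $k<n'$, let $j_k$ maximize $|w_k|$. Choose a sequence of $p$ along which, simultaneously for all $k<n'$ and $0\le i<t$, the number $pF_t(i)$ tends modulo 1 to $1/2$ if $i<j_k$ and to $0$ otherwise. By the continuity of (8) and a telescoping sum,
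   $$B_t\to\frac14\mathrm{Var}\Big(\sum_{i<j_k}\Delta_i(U)\Big)=\frac14\mathrm{Var}\big(v_k(j_k+\xi(U))\big)\ge\frac{\lambda_0\lambda_+}4\,w_k(j_k)^2.$$
   By (12), this is at least $\lambda_0\lambda_+/(256(k+1))$. All the other terms in Proposition 3 are nonnegative, so summing over $k<n'$ gives the lower bound.

2. For $0<\theta<1$, the Cesàro mean of $\kappa(p\theta)$ over $p$ is $1/6$ if $\theta$ is irrational. It is $(1-m^{-2})/6$ if $\theta$ is rational with reduced denominator $m\ge2$. In both cases it is at least $1/8$.

   The support of $\mu_t$ is $\{-t,\dots,t\}$, so $i^+=i+1$ and $0<F_t(i)<1$ for $0\le i<t$. Also $\sum_i\|\Delta_i\|^2=\|w_k\|_2^2$. For $k<n'$, the Cesàro mean of $B'_t$ is thus at least $\|w_k\|_2^2/8\ge1/(64\sqrt{k+1})$. Summing over $k<n'$ and applying Proposition 3 gives the lower bound.

   For the upper bound, Lemma 4 gives, for every $k<n$,
   $$A'_t+B'_t\le\frac12\|w_k\|_\infty^2+\frac14\|w_k\|_2^2\le\frac34\|w_k\|_\infty\le\frac3{4\sqrt{\rho(k+1)}}.$$
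   The sum over $k<n$ is at most $\frac32\sqrt{n/\rho}$. $\square$

## 6 Conclusion

An exact formula for one step of Sudoku Latin square sampling gives a smaller variance bound than the one in [2], under a weaker hypothesis. For the walks considered here, the error of a step is governed by second differences of $\mathbf P^kc$, whereas that of simple stratified sampling is governed by first differences. This produces the factors $\log n$ and $\sqrt n$, and it accounts for the advantage of the Sudoku scheme on long nearest-neighbour walks.

Some questions remain open. Our time-uniform bounds cover only free walks. The logarithmic bounds assume bounded jumps, and they do not cover state-dependent increments such as those of the gambler in [2]. We have not proved lower bounds for the nested scheme.
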